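\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sv}{\mathsf{v}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{Decomposition of Smooth Densities on an Interval and\\ High-SNR Sum-Capacity Results for Peak- and Power-Limited Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Chen and Zhou found the sum-capacity of the two-user peak-limited multiple access channel at high signal-to-noise ratio (SNR) by splitting a uniform variable into independent parts with prescribed ranges. We ask which other laws can be split. A positive $C^2$ density on a compact interval splits in all sufficiently unbalanced ratios if its logarithm lies strictly above its chord and is not tangent to it at the endpoints. It splits in no sufficiently unbalanced ratio if its logarithm dips below the chord. A normal law truncated to an interval of at most four standard deviations splits in every ratio. For two identical users under both peak and average power constraints, we determine the high-SNR sum-capacity for all peak-to-average power ratios up to an explicit constant $\rho_c\approx2.81$, and we prove that the formula fails immediately above $\rho_c$. We also obtain exact results in two regimes with unequal users, and show that under peak constraints and shot noise the high-SNR gain from cooperation is positive for every peak ratio.
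\end{abstract}

\section{Introduction}

An optical wireless transmitter has a limited dynamic range, and a receiver that serves several transmitters sees the sum of their intensities. The basic model is a Gaussian channel with bounded inputs~\cite{LMW}. More detailed models also limit the electrical power of the signal~\cite{MW} or let the noise depend on the intensity~\cite{Moser}. A peak limit together with a power limit is also the classical model of Smith~\cite{Smith}. For a single user, these channels are understood at high signal-to-noise ratio (SNR), where a maxentropic input is asymptotically optimal.

In a multiple access channel (MAC), the received signal must be a sum of independent bounded inputs. The maximum-entropy bound on the sum-capacity can therefore be tight only if the maxentropic law is a convolution with the right supports. This is a question in the arithmetic of probability laws~\cite{LO,Ost}. A generic law is indecomposable~\cite{PRV}, and so are natural examples such as the arcsine law~\cite{LO,Ost}. On the other hand, uniform and truncated exponential variables have independent binary digits~\cite{Mar}, and Lewis~\cite{Lewis} described all factorizations of the uniform law.

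For the optical intensity MAC, Chaaban et al.~\cite{Chaaban} and Zhou and Zhang~\cite{ZZ} bounded the capacity region to within small high-SNR gaps under peak constraints. Optimal inputs of the peak-limited MAC at finite SNR are studied in~\cite{MMK}. The work closest to ours is that of Li, Chen and Zhou~\cite{LCZ}. They give each binary digit of a uniform variable to one of the two users, according to the binary expansion of the first user's peak. This determines the high-SNR sum-capacity under peak constraints for every peak ratio, and shows that cooperation is asymptotically worthless.

Their method needs independent digits, which among smooth positive densities confines it to the uniform and exponential ones~\cite{Mar}. A power constraint makes the maxentropic law a truncated Gaussian. A nonlinear receiver or signal-dependent noise can make it any positive density. We know of no earlier decomposition of a Gaussian truncated to a bounded interval, and of no exact high-SNR sum-capacity for a MAC in which peak and power constraints are both active.

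In this paper we divide the \emph{zeros of the Laplace transform} between the users, in the pattern that the digits produce for the uniform law. This always gives a factorization into signed measures with the right supports, and the problem becomes one of positivity. Our contributions are the following.
\begin{enumerate}
\item \textit{Decomposition of smooth densities.} For a positive $C^2$ density $p$ on $[0,1]$, the position of $\log p$ relative to its chord decides whether $p$ splits in very unbalanced ratios, apart from cases of tangency (Theorem~\ref{th:chord}). In particular, every such log-concave density is decomposable, and every such log-convex density is indecomposable unless it is uniform or exponential. A normal law truncated to an interval of at most four standard deviations splits in every ratio. We also find the parameter at which a symmetric truncated Gaussian first ceases to split into two centered parts of equal range (Theorem~\ref{th:gauss}).
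\item \textit{High-SNR sum-capacity.} For two identical peak- and power-limited users, the truncated Gaussian bound is the exact high-SNR sum-capacity when the peak-to-average power ratio (PAPR) is at most $\rho_c\approx2.81$. It is not tight on an interval just above $\rho_c$ (Theorem~\ref{th:identical}). The bound is also exact in two regimes with unequal users (Theorem~\ref{th:unequal}). For peak-limited users and a general receiver, the decomposition results give conditions under which the gain from cooperation does or does not vanish (Theorem~\ref{th:general}).
\end{enumerate}

Section~\ref{sec:model} describes the channels. Section~\ref{sec:decomp} contains the decomposition results and Section~\ref{sec:cap} the capacity results. Section~\ref{sec:concl} lists what remains open. Three lemmas are proved in the appendices.

\textbf{Notation:} We write $\sh$, $\sI$ and $\mathsf D$ for differential entropy, mutual information and relative entropy, all in nats. We set $\sh=-\infty$ when there is no density. The unit mass at $x$ is $\delta_x$, and $\Z^*=\Z\setminus\{0\}$. A function is identified with the measure that has it as density. The Laplace transform is $\hat\mu(s)=\int e^{-sx}\mu(dx)$, and $w_k=2\pi ik$. Statements about densities hold almost everywhere.

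\section{Channel Model}\label{sec:model}

Two users with independent messages send $X_j\in[0,\sA_j]$, where $\sA_j>0$ and $\sA_1+\sA_2=1$. With $S=X_1+X_2$, the output of the memoryless channel is
\begin{equation}\label{eq:channel}
Y=\varphi(S)+\sigma\,\varsigma(S)Z,\qquad Z\sim\mathcal N(0,1).
\end{equation}
The receiver response $\varphi\in C^3[0,1]$ has $\varphi'>0$, and the noise profile $\varsigma\in C^2[0,1]$ is positive. High SNR means $\sigma\to0$. We consider two cases.

In the \emph{peak-limited MAC} there is no other constraint. Its sum-capacity $\sC_{\rm p}$ is the supremum of $\sI(S;Y)$ over independent inputs~\cite{EK}. The capacity $\sC_{\rm coop}$ with full cooperation is the supremum over all laws of $S$ on $[0,1]$.

In the \emph{peak- and power-limited MAC} we take $Y=X_1+X_2+\sigma Z$ and require that $(X_j-\sA_j/2)^2$ average to at most $\sP_j>0$ over each codeword. Subtracting the biases $\sA_j/2$ gives the two-user version of Smith's channel. We put
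\[
\sP=\sP_1+\sP_2,\qquad \rho_j=\frac{\sA_j^2}{4\sP_j},
\]
so that $\rho_j$ is the PAPR of User $j$. By the MAC coding theorem with input costs (see~\cite[Ch.~4]{EK}), the sum-capacity is
\begin{equation}\label{eq:cpp}
\sC_{\rm pp}=\sup\ \sI(S;Y\mid Q).
\end{equation}
Here $Q$ is a finite time-sharing variable, the inputs are independent given $Q$, and $\E(X_j-\sA_j/2)^2\le\sP_j$.

\section{Decomposition of Random Variables}\label{sec:decomp}

Let $p$ be a positive continuous density on $[0,1]$, and let $0<a<1$. We say that $p$ \emph{splits at $a$} if it is the density of $X_1+X_2$ for some independent $X_1\in[0,a]$ and $X_2\in[0,1-a]$. The support of each $X_j$ then contains both endpoints of its interval. The split is \emph{centered} if $\E X_1=a/2$ and $\E X_2=(1-a)/2$. Up to a shift, every decomposition of $p$ into two nonconstant independent summands is a split at some $a$.

The height of $\log p$ above its chord is
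\[
\Delta_p(x)=\log p(x)-(1-x)\log p(0)-x\log p(1).
\]
Multiplication by $e^{\lambda x}$ commutes with convolution. To decide whether $p$ splits, we may therefore replace $p$ by $e^{\Delta_p}$ and allow finite positive measures as factors. We then call $p$ \emph{normalized}: $p(0)=p(1)=1$, and $\int p$ need not be $1$.

\subsection{Factors defined by zeros}

In this subsection $p\in C^2[0,1]$ is positive and normalized. Let $M=\max|p''|$, and let $c_k=\widehat{p'}(w_k)$ be the Fourier coefficients of $p'$. Note that $|p'|\le M$ and $c_0=0$. We need two lemmas. The first is of a classical type~\cite{Tit}. The second applies a standard device of nonharmonic Fourier analysis~\cite{Young} to infinitely many zeros at once.

\begin{lemma}\label{lem:zeros}
The zeros of $\hat p$ can be listed with multiplicity as $z_k=w_k+\epsilon_k$, $k\in\Z^*$, with $z_{-k}=\bar z_k$, so that for an absolute constant $C$,
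\[
|\epsilon_k|\le \frac{CM}{|k|},\qquad |\epsilon_k+c_k|\le\frac{CM^2}{k^2}\qquad\text{whenever }|k|\ge CM.
\]
If $p(x)=p(1-x)$, then $z_k$ is purely imaginary for these $k$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:zeros}. \end{proof}

For $K\subset\Z^*$, define a function and a measure on the positive half-line by
\[
g_K(x)=\sum_{k\in K}\frac{e^{w_kx}-e^{z_kx}}{x},\qquad
\cE_K=\exp^*(g_K):=\delta_0+\sum_{n\ge1}\frac{g_K^{*n}}{n!}.
\]
The restriction of $\cE_K$ to $[0,x]$ depends only on the restriction of $g_K$ to $(0,x)$. It is nonnegative if $g_K\ge0$ there.

\begin{lemma}\label{lem:move}
These series converge locally in $L^1$, and $\cE_{K\cup K'}=\cE_K*\cE_{K'}$ for disjoint $K,K'$. Let $K=-K$, and let $\mu$ be a finite measure on $[0,\ell]$ with $\hat\mu(w_k)=0$ for all $k\in K$. Then $\mu*\cE_K$ is a real signed measure on $[0,\ell]$ with transform
\begin{equation}\label{eq:move}
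\hat\mu(s)\prod_{k\in K}\frac{s-z_k}{s-w_k}.
\end{equation}
If $\mu$ is symmetric about $\ell/2$ and all $z_k$, $k\in K$, are purely imaginary, then $\mu*\cE_K$ is symmetric about $\ell/2$. Finally, $p=\mathbf 1_{[0,1]}*\cE_{\Z^*}$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:move}. \end{proof}

Let $K_m$ be the set of odd multiples of $m$. Define
\[
q_m=\mathbf 1_{[0,1/m]}*\cE_{m\Z^*},\qquad
\nu_m=\Big(\sum_{j=0}^{m-1}\delta_{j/m}\Big)*\cE_{\Z\setminus m\Z},\qquad
\beta_m=(\delta_0+\delta_{1/(2m)})*\cE_{K_m}.
\]
By Lemma~\ref{lem:move}, these signed measures live on $[0,\frac1m]$, $[0,1-\frac1m]$ and $[0,\frac1{2m}]$, respectively, and
\begin{equation}\label{eq:factor}
p=\nu_m*q_m,\qquad q_m=\beta_m*q_{2m},\qquad q_1=p.
\end{equation}
The measure $\beta_m$ plays the role of a binary digit. It is the sum of $\delta_{1/(2m)}$ and the restriction of $\cE_{K_m}$ to $[0,\frac1{2m})$.

Let $m\ge CM$, and extend $p'$ with period $1$. By Lemma~\ref{lem:zeros}, the $k$th term of $g_{m\Z^*}$ equals $c_ke^{w_kx}+O(M^2/k^2)$ on $(0,1)$. Hence, with absolute implied constants,
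\begin{equation}\label{eq:g1}
g_{m\Z^*}(x)=\frac1m\sum_{j=0}^{m-1}p'\Big(x+\frac jm\Big)+O\Big(\frac{M^2}{m^2}\Big)=O\Big(\frac Mm\Big),\qquad 0<x<1.
\end{equation}
The last step compares a Riemann sum with $\int_0^1p'=0$. Since $g_{K_m}=g_{m\Z^*}-g_{2m\Z^*}$, we also get
\begin{equation}\label{eq:g2}
g_{K_m}(x)=-\frac1{2m}\sum_{j=0}^{m-1}\int_{x+j/m}^{x+(j+1/2)/m}p''(y)\,dy+O\Big(\frac{M^2}{m^2}\Big),\qquad 0<x<\frac1{2m}.
\end{equation}

Once the factors are nonnegative, they can be handed out by the rule of~\cite{LCZ}.

\begin{lemma}\label{lem:digits}
Suppose that $\nu_n$ and all $\beta_{n2^l}$, $l\ge0$, are nonnegative. Let $U,B_0,B_1,\dots$ be independent, with laws proportional to these measures. Given $a\in(0,1)$ with $a\le1/n$, write $na=\sum_{l\in I}2^{-l-1}$. Then
\begin{equation}\label{eq:split}
X_1=\sum_{l\in I}B_l,\qquad X_2=U+\sum_{l\notin I}B_l
\end{equation}
is a split of $p$ at $a$. It is centered if $p(x)=p(1-x)$ and $z_k$ is purely imaginary for all $k\in n\Z^*$.
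\end{lemma}
\begin{proof}
By \eqref{eq:factor}, $p=\nu_n*\beta_n*\cdots*\beta_{n2^{L-1}}*q_{n2^L}$. By \eqref{eq:g1}, $q_m$ has density $\cE_{m\Z^*}([0,x])=1+O(M/m^2)$ on $[0,\frac1m]$. For large $m$ it is thus a positive measure, and its support shrinks to $0$. So $U+\sum_lB_l$ has density proportional to $p$. The ranges in \eqref{eq:split} follow from $0\le B_l\le2^{-l-1}/n$. Under the last hypothesis each $B_l$ is symmetric about the midpoint of its range. Then $\E X_1=a/2$, while $\E(X_1+X_2)=1/2$.
\end{proof}

\subsection{Decomposition of a smooth density}

\begin{theorem}\label{th:chord}
Let $p\in C^2[0,1]$ be a positive density.
\begin{enumerate}
\item[(a)] If $\Delta_p>0$ on $(0,1)$ and $\Delta_p'(0)>0>\Delta_p'(1)$, then $p$ splits at every sufficiently small $a$.
\item[(b)] If $\Delta_p(x)<0$ for some $x$, then $p$ splits at no sufficiently small $a$.
\item[(c)] If $p$ splits at $a\in(0,1)$, then $p(a)\,p(1-a)\ge p(0)\,p(1)$. For this part, continuity of $p$ suffices.
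\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Normalize $p$. Constants may now depend on $p$. The hypothesis gives $p'(0)>0>p'(1)$ and $p(y)-1\ge c\,y(1-y)$ for some $c>0$.

Since $p''$ is uniformly continuous, the sum of integrals in \eqref{eq:g2} tends to $\frac12\int_0^1p''<0$ as $m\to\infty$, uniformly in $x$. Thus $g_{K_m}>0$ on $(0,\frac1{2m})$, and $\beta_m\ge0$, for all large $m$.

It remains to treat $\nu_n$. On $[0,1)$ we have $p(x)=\cE_{\Z^*}([0,x])$, so $\cE_{\Z^*}=\delta_0+p'$ there. By \eqref{eq:g1}, on $[0,1)$,
\[
\cE_{\Z\setminus n\Z}=\cE_{\Z^*}*\exp^*(-g_{n\Z^*})=\delta_0+e_n,\qquad e_n=p'+O(1/n).
\]
So $\nu_n$ consists of unit atoms and a density $v$. For $0<t<1$ and $0\le j\le n-1$,
\[
v\Big(\frac{j+t}n\Big)=\sum_{l=0}^je_n\Big(\frac{l+t}n\Big),\qquad
e_n\Big(\frac{l+t}n\Big)=n\Big[p\Big(\frac{l+1}n\Big)-p\Big(\frac ln\Big)\Big]+O\Big(\frac1n\Big).
\]
With $y=(j+1)/n$, the sum telescopes to $n(p(y)-1)+O(y)$. The sum over all $l\le n-1$ vanishes, because $\nu_n$ lives on $[0,1-\frac1n]$. Summing over $l>j$ instead therefore shows that $v$ also equals $n(p(y)-1)+O(1-y)$. Together,
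\[
v\Big(\frac{j+t}n\Big)\ge(cn-O(1))\,y(1-y)\ge0
\]
for large $n$. Now apply Lemma~\ref{lem:digits}.
\end{proof}

\begin{proof}[Proof of (b)]
Normalize $p$, and suppose that it splits along a sequence $a\to0$. We show that $p\ge1$. The idea is that the zeros determine $\E[X_1\mid S]$, and this function cannot fluctuate more than $X_1$ does.

Write $p=\mu_1*\mu_2$, where $\mu_1$ is a probability measure on $[0,a]$ with mean $\bar x$ and variance $V>0$. The transform $\hat\mu_1$ has no zero with $|\operatorname{Im}s|<\pi/a$, since $e^{ia\operatorname{Im}s/2}\hat\mu_1(s)$ has positive real part there. Its zeros are therefore $z_k$, $k\in K$, where $K=-K$ and $k_0:=\min_{k\in K}|k|\to\infty$. Hadamard's factorization gives
\begin{equation}\label{eq:had}
\frac{\hat\mu_1'(s)}{\hat\mu_1(s)}=-\bar x+\sum_{k\in K}\frac{s}{(s-z_k)z_k}.
\end{equation}
Differentiating at $0$, we get $V=-\sum_Kz_k^{-2}=(1+o(1))W$, where $W=\sum_K|w_k|^{-2}$.

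Let $f$ and $r$ be the densities of $((x-\bar x)\mu_1)*\mu_2$ and $((x-\bar x)^2\mu_1)*\mu_2$. Thus $f/p$ and $r/p$ are the first two conditional moments of $X_1-\bar x$ given the sum, and
\begin{equation}\label{eq:jensen}
f^2\le p\,r.
\end{equation}
Put $G(s)=s\hat p(s)=1-e^{-s}+\widehat{p'}(s)$. By \eqref{eq:had},
\[
\hat f(s)=-\sum_{k\in K}\frac{G(s)}{(s-z_k)z_k},\qquad \hat f(0)=0.
\]
We evaluate this at $s=w_j$, $j\ne0$. If $j\in K$, the term $k=j$ equals $-w_j^{-1}(1+O(1/k_0))$, because $G(z_j)=0$ and $G'=1+O(1/|j|)$ between $z_j$ and $w_j$. Since $G(w_j)=c_j=O(1/|j|)$, the other terms add up to
\[
O\Big(\frac1{|j|}\sum_{k\in K\setminus\{j\}}\frac1{|k|\,|j-k|}\Big).
\]
By the Cauchy--Schwarz inequality, the squares of these errors sum to
\[
O\Big(W\sum_{j\ne0}\frac1{j^2}\sum_{|k|\ge k_0,\ k\ne j}\frac1{(j-k)^2}\Big)=O(W/k_0),
\]
as one sees by separating $|j|\le k_0/2$ from $|j|>k_0/2$. By Parseval's identity on $[0,1]$,
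\[
\|f-f_0\|_2^2=o(W),\qquad\text{where }f_0(x)=-\sum_{k\in K}\frac{e^{w_kx}}{w_k}\text{ is real and }\|f_0\|_2^2=W.
\]
Hence $\|f^2/V-f_0^2/W\|_1\to0$.

Let $\omega$ be a weak limit point of the probability densities $f_0^2/W$ on the circle $\mathbb R/\Z$. The measure $r/V$ is the convolution of $\mu_2$ with a probability measure on $[0,a]$, so it tends weakly to $p$. Thus \eqref{eq:jensen} gives
\begin{equation}\label{eq:omega}
\omega(dx)\le p(x)^2\,dx.
\end{equation}
The $j$th Fourier coefficient of $f_0^2$ is $\sum_{k,\,k-j\in K}1/(4\pi^2k(k-j))$. It is nonnegative once $2k_0>|j|$. So the Fourier coefficients of $\omega$ satisfy $\omega_j\ge0$ and $\omega_0=1$. Integrate \eqref{eq:omega} against the Fej\'er kernel. Since $p(0)=p(1)=1$,
\[
\limsup_{N\to\infty}\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\omega_j\le1.
\]
Hence $\omega_j=0$ for $j\ne0$. So $\omega$ is Lebesgue measure, and \eqref{eq:omega} says that $p\ge1$.
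\end{proof}

\begin{proof}[Proof of (c)]
Let $\mu_1,\mu_2$ be the laws of the two parts. For $s>0$, let $f_s$ and $\tilde f_s$ be the densities of
\[
(e^{-s(a-x)}\mu_1)*(e^{-sx}\mu_2)\qquad\text{and}\qquad(e^{-sx}\mu_1)*(e^{-s(1-a-x)}\mu_2).
\]
Both are at most $p$. As in \eqref{eq:jensen}, $f_s^2\le pf_{2s}$ and $\tilde f_s^2\le p\tilde f_{2s}$. Regrouping the four factors gives
\begin{equation}\label{eq:regroup}
f_s*\tilde f_s=(e^{-sx}p)*(e^{-s(1-x)}p).
\end{equation}
Both sides are continuous functions. Evaluating at $1$ and applying the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:corner}
\Big(\int_0^1e^{-2sx}p(x)p(1-x)\,dx\Big)^2\le\int pf_{2s}\cdot\int p\tilde f_{2s}.
\end{equation}
Let $s\to\infty$. The left side is asymptotic to $(p(0)p(1))^2/(4s^2)$. Scaled to unit mass, $f_{2s}$ and $\tilde f_{2s}$ tend to $\delta_a$ and $\delta_{1-a}$, because each tilted factor concentrates at an endpoint of its support. Taking total masses in \eqref{eq:regroup} gives $\int f_{2s}\int\tilde f_{2s}\sim p(0)p(1)/(4s^2)$. So the right side of \eqref{eq:corner} is asymptotic to $p(a)p(1-a)p(0)p(1)/(4s^2)$, and the claim follows.
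\end{proof}

\begin{remark}
For lattice laws, the analogue of (c) follows by comparing extreme coefficients of polynomials, as in the loaded-dice argument of~\cite{Beh} recalled in~\cite{LCZ}.
\end{remark}

Densities that are concave and only mildly curved split in every ratio.

\begin{proposition}\label{prop:weak}
There is an absolute constant $c>0$ such that every positive normalized $p\in C^2[0,1]$ with $\max|p''|^2\le c\min(-p'')$ splits at every $a\in(0,1)$.
\end{proposition}
\begin{proof}
The hypothesis gives $M\le c$. If $c$ is small, \eqref{eq:g2} holds for all $m\ge1$ and yields $g_{K_m}\ge\min(-p'')/(4m)-O(M^2/m^2)\ge0$ on $(0,\frac1{2m})$. Apply Lemma~\ref{lem:digits} with $n=1$, for which $\nu_1=\delta_0$.
\end{proof}

The case $M=0$ is the decomposition of uniform and truncated exponential laws in~\cite{LCZ}. These laws lie on the border between two opposite behaviors.

\begin{corollary}\label{cor:lc}
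Let $p\in C^2[0,1]$ be a positive density, and suppose that $\log p$ is not affine. If $p$ is log-concave, it splits at every sufficiently small $a$. If $p$ is log-convex, it is indecomposable.
\end{corollary}
\begin{proof}
In the first case Theorem~\ref{th:chord}(a) applies. In the second, $\Delta_p(a)+\Delta_p(1-a)<0$ for every $a\in(0,1)$, so Theorem~\ref{th:chord}(c) excludes every split.
\end{proof}

\subsection{Decomposition of a truncated Gaussian random variable}

For $\tau\ge0$, let $p_\tau$ be the probability density on $[0,1]$ proportional to $e^{-\tau(2x-1)^2}$. Put
\[
F_\tau(\xi)=\int_{-1}^1e^{\tau(1-y^2)}\cos(\xi y)\,dy.
\]
The zeros of $\hat p_\tau$ are the points $2i\xi$ with $F_\tau(\xi)=0$. To treat balanced ratios we need all of these zeros, including the first few.

\begin{lemma}\label{lem:gz}
The equation
\begin{equation}\label{eq:tauc}
\int_0^1e^{-\tau y^2}\cos(2\pi y)\,dy=0
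\end{equation}
has exactly one positive root $\tau_c$, and $2<\tau_c<2.4$. Put $\gamma=2\tau/\pi$.
\begin{enumerate}
\item[(i)] For $0<\tau\le\tau_c$, the zeros of $F_\tau$ are real. They are $\pm\xi_k$, $k\ge1$, where $\xi_k=k\pi+\theta_k\gamma/k\in[k\pi,(k+1)\pi]$ and
\[
\theta_1\ge0.7,\qquad 0\le\theta_2\le1.4,\qquad|\theta_k-1|\le0.6/k\quad(k\ge3).
\]
If $\tau\le2$, then $\theta_2\ge0.7$. If $\tau=\tau_c$, then $\xi_1=\xi_2=2\pi$.
\item[(ii)] For $\tau$ slightly larger than $\tau_c$, $F_\tau$ has exactly four nonreal zeros $\pm\zeta,\pm\bar\zeta$, and $\zeta\to2\pi$ as $\tau\downarrow\tau_c$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:gz}. \end{proof}

Numerically, $\tau_c\approx2.32$. The proofs use only the bounds in the lemma.

\begin{theorem}\label{th:gauss}
\begin{enumerate}
\item[(a)] For $0\le\tau\le2$, $p_\tau$ has a centered split at every $a\in(0,1)$.
\item[(b)] For $0\le\tau\le\tau_c$, $p_\tau$ has a centered split at $1/2$.
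\item[(c)] There is $\varepsilon>0$ such that $p_\tau$ has no centered split at $1/2$ when $\tau_c<\tau<\tau_c+\varepsilon$.
\end{enumerate}
\end{theorem}

By (a) and exponential tilting, a normal law of standard deviation $d$, conditioned on any interval of length at most $4d$, splits in every ratio.

\begin{proof}[Proof of (a) and (b)]
The case $\tau=0$ is the uniform one, so let $0<\tau\le\tau_c$. Then $\gamma\le1.528$. Take $z_{\pm k}=\pm2i\xi_k$. All $\beta_m$ and $q_m$ are then symmetric, so it suffices to check positivity on the left halves of their intervals. Given $m$ and $x$, put
\[
u=2\pi mx,\qquad t=\frac{2\gamma x}m,\qquad T_j=\cos ju-\cos\Big(ju+\frac{\theta_{mj}t}j\Big).
\]
Then $xg_{K_m}(x)=2\sum_{j\ge1\text{ odd}}T_j$ and $xg_{m\Z^*}(x)=2\sum_{j\ge1}T_j$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
T_j\ge\frac{\theta_{mj}t}j\sin ju-\frac{\theta_{mj}^2t^2}{2j^2}.
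\end{equation}

We first show that $\beta_m\ge0$ whenever $\theta_m\ge0.7$. For $0<x\le\frac1{4m}$ we have $0<u\le\pi/2$, $t\le0.764$ and $0.7t\le\theta_mt\le\pi/2$. Hence
\[
T_1\ge\sin u\,\sin(\theta_mt)\ge0.66\,t\sin u\ge t\sin u-0.34\,t.
\]
For $j\ge3$, \eqref{eq:taylor} and Lemma~\ref{lem:gz} give $T_j\ge\frac tj\sin ju-(0.6+0.72t)\,t/j^2$. Now $\sum_{j\text{ odd}}\frac{\sin ju}j=\frac\pi4$ and $\sum_{j\ge3\text{ odd}}j^{-2}<0.234$. Therefore
\[
\sum_{j\text{ odd}}T_j\ge\Big(\frac\pi4-0.34-0.28\Big)t>0,
\]
and $\beta_m\ge0$. If $\tau\le2$, this covers every $m$, and Lemma~\ref{lem:digits} with $n=1$ proves (a).

For (b), we use the factorization $\beta_1*q_2$ from \eqref{eq:factor}. We know that $\beta_1\ge0$, so it remains to show that $q_2\ge0$. Take $m=2$ and $0<x\le\frac14$, so that $0<u\le\pi$ and $t\le0.382$. By \eqref{eq:taylor}, $T_1\ge-0.98t^2\ge-0.15$, and
\[
\sum_{j\ge2}T_j\ge t\Big(\frac{\pi-u}2-\sin u\Big)-(0.3t+0.67t^2)\Big(\frac{\pi^2}6-1\Big)\ge-0.14-0.14.
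\]
Here we used $\frac{\pi-u}2-\sin u\ge\frac\pi6-\frac{\sqrt3}2$. So $g=g_{2\Z^*}$ satisfies $1+xg(x)\ge0.14$ on $(0,\frac14]$.

The density of $q_2$ there is the continuous function $q(x)=\cE_{2\Z^*}([0,x])$, with $q(0)=1$. Multiplication by $x$ is a derivation for convolution, so $x\,\cE_{2\Z^*}=(xg)*\cE_{2\Z^*}$. It follows that
\[
x\,q(x)=\int_0^x\big(1+yg(y)\big)\,q(x-y)\,dy.
\]
At a first zero of $q$ in $(0,\frac14]$ the right side would be positive. Hence $q>0$, which proves (b).
\end{proof}

\begin{proof}[Proof of (c)]
Suppose that centered splits exist along a sequence $\tau\downarrow\tau_c$. The variables $\tilde X_j=2X_j-\frac12$ lie in $[-\frac12,\frac12]$ and have mean zero. Their characteristic functions satisfy $\phi_1\phi_2=F_\tau/F_\tau(0)$. The zeros of each $\phi_j$ are invariant under $\xi\mapsto-\bar\xi$. So either each $\phi_j$ has two of the four nonreal zeros in Lemma~\ref{lem:gz}(ii), or one of them has all four.

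In the first case, after relabeling, Hadamard's factorization reads
\[
\phi_1(\xi)=e^{i\alpha\xi}\Big(1-\frac\xi\zeta\Big)\Big(1+\frac\xi{\bar\zeta}\Big)\prod_{\eta}\Big(1-\frac{\xi^2}{\eta^2}\Big),
\]
where $\eta$ runs over the positive zeros of $\phi_1$. Since $\phi_1$ is positive on the imaginary axis, $\alpha$ is real. Both $\pm\frac12$ lie in the support of $\tilde X_1$, so $\log(\phi_1(it)/\phi_1(-it))=o(t)$ as $t\to\infty$. This forces $\alpha=0$. Then $i\,\E\tilde X_1=\phi_1'(0)=1/\bar\zeta-1/\zeta\ne0$, a contradiction.

So one factor, say $\phi_1$, vanishes at both $\zeta$ and $\bar\zeta$. Pass to weak limits along a subsequence. The characteristic functions converge locally uniformly in the complex plane. We obtain a split of $p_{\tau_c}$ in which $\phi_1$ has a double zero at $2\pi$. Thus
\[
0=-\operatorname{Re}\phi_1'(2\pi)=\E\big[\tilde X_1\sin(2\pi\tilde X_1)\big].
\]
But $x\sin2\pi x\ge0$ on $[-\frac12,\frac12]$, with equality only at $0$ and $\pm\frac12$. So $\tilde X_1$ takes only these values, and $\phi_1$ has period $4\pi$. Then $F_{\tau_c}(6\pi)=0$, contrary to Lemma~\ref{lem:gz}(i).
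\end{proof}

\section{Capacity Results}\label{sec:cap}

\subsection{An auxiliary result on the single-user channel}

Put $\sh_\sigma=\log(\sqrt{2\pi e}\,\sigma)$. The following lemma is a form of the familiar asymptotics that lead to the Jeffreys prior~\cite{CB,Moser}.

\begin{lemma}\label{lem:snr}
In the channel \eqref{eq:channel}, let $S_\sigma\in[0,1]$ converge in law to $S$ along a sequence $\sigma\to0$. Then
\[
\limsup\ \{\sI(S_\sigma;Y)+\sh_\sigma\}\le\sh(S)+\E\log\frac{\varphi'(S)}{\varsigma(S)}.
\]
If $S_\sigma=S$ and $\sh(S)>-\infty$, the limit exists and equality holds.
\end{lemma}
\begin{proof}
Put $T=\varphi(S)$, so that $\sh(T)=\sh(S)+\E\log\varphi'(S)$. We have $\sI(S_\sigma;Y)+\sh_\sigma=\sh(Y)-\E\log\varsigma(S_\sigma)$. Moreover $Y\to T$ in law and $\E Y^2\to\E T^2$. Lower semicontinuity of $\mathsf D(\,\cdot\,\|\mathcal N(0,1))$ gives $\limsup\sh(Y)\le\sh(T)$, which is the upper bound.

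For the lower bound, extend $\varsigma\circ\varphi^{-1}$ to a continuous function $\tilde\varsigma$ on $\mathbb R$ that is bounded and bounded away from zero. Bounding $\sh(T\mid Y)$ by the cross-entropy with $\mathcal N(Y,\sigma^2\tilde\varsigma(Y)^2)$ yields
\[
\sI(S;Y)+\sh_\sigma\ge\sh(T)+\frac12-\E\log\tilde\varsigma(Y)-\E\frac{\varsigma(S)^2Z^2}{2\tilde\varsigma(Y)^2}.
\]
By dominated convergence, the right side tends to $\sh(T)-\E\log\varsigma(S)$.
\end{proof}

\subsection{Peak- and power-limited MAC}

Let $\sv(\tau)$ be the variance of $p_\tau$. It decreases continuously and strictly from $1/12$ to $0$. Let $\tau=\tau(\sP)$ solve $\sv(\tau)=\min\{\sP,1/12\}$, and put
\[
\Gamma(\sP)=\sh(p_\tau)=4\tau\sP+\log\int_0^1e^{-\tau y^2}dy.
\]
This is the largest entropy of a law on $[0,1]$ with variance at most $\sP$. We start with the upper bound.

\begin{proposition}\label{prop:upper}
We have $\limsup_{\sigma\to0}\{\sC_{\rm pp}+\sh_\sigma\}\le\Gamma(\sP)$. If $\sP<1/12$ and $p_{\tau(\sP)}$ has no centered split at $\sA_1$, the inequality is strict. The same holds if only the total power $\sP$ is constrained.
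\end{proposition}
\begin{proof}
By \eqref{eq:cpp}, $\sC_{\rm pp}\le4\tau\sP+\sup\{\sI(S;Y)-4\tau\sum_j\E(X_j-\sA_j/2)^2\}$, where the supremum is over independent $X_j\in[0,\sA_j]$. Take near-maximizers and pass to weak limits. By Lemma~\ref{lem:snr}, there is an independent pair such that
\[
\limsup_{\sigma\to0}\{\sC_{\rm pp}+\sh_\sigma\}\le4\tau\sP+\sh(S)-4\tau\Var S-4\tau\sum_j(\E X_j-\sA_j/2)^2.
\]
By Gibbs' inequality,
\[
\sh(S)-4\tau\Var S\le\log\int_0^1e^{-4\tau(x-\E S)^2}dx\le\log\int_0^1e^{-4\tau(x-1/2)^2}dx=\Gamma(\sP)-4\tau\sP.
\]
If $\tau>0$, equality throughout forces $\E X_j=\sA_j/2$ and $S\sim p_\tau$, which is a centered split.
\end{proof}

\subsubsection{Identical users}

Define $\rho_c=1/(8\,\sv(\tau_c))$, with $\tau_c$ from \eqref{eq:tauc}. Numerically, $\rho_c\approx2.81$, or $4.5$~dB.

\begin{theorem}\label{th:identical}
Let $\sA_1=\sA_2=1/2$, and let both users have PAPR $\rho$. If $\rho\le\rho_c$, then
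\[
\lim_{\sigma\to0}\Big\{\sC_{\rm pp}+\log\big(\sqrt{2\pi e}\,\sigma\big)\Big\}=\Gamma\Big(\frac1{8\rho}\Big).
\]
There is $\varepsilon>0$ such that for $\rho_c<\rho<\rho_c+\varepsilon$ the upper limit is strictly smaller than $\Gamma(1/(8\rho))$.
\end{theorem}
\begin{proof}
Here $\sP=1/(8\rho)$, so $\rho\le\rho_c$ is equivalent to $\tau(\sP)\le\tau_c$. In that case take the centered split of Theorem~\ref{th:gauss}(b), and let a fair bit $Q$ decide which user sends which part. Each user spends power $\sv(\tau)/2\le\sP/2$, and $S\sim p_\tau$ for both values of $Q$. Lemma~\ref{lem:snr} and Proposition~\ref{prop:upper} give the limit. The last claim follows from Theorem~\ref{th:gauss}(c) and Proposition~\ref{prop:upper}.
\end{proof}

\begin{remark}
For $\rho\le3/2$ the limit is $0$, the peak-limited value found in~\cite{LCZ}. For $3/2<\rho\le\rho_c$ both constraints are active. At $\rho_c$, the first zeros of the two users' characteristic functions collide. Just beyond $\rho_c$ these zeros are nonreal. One user cannot hold all of them, and sharing them shifts the means of the inputs, which wastes power.
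\end{remark}

\subsubsection{Unequal users}

\begin{theorem}\label{th:unequal}
We have $\lim_{\sigma\to0}\{\sC_{\rm pp}+\sh_\sigma\}=\Gamma(\sP)$ in each of the following cases.
\begin{enumerate}
\item[(a)] The powers are constrained individually, $0<\sP<1/12$, $1<\rho_1<3$, and $\sA_1$ is below a positive threshold that depends only on $\sP$ and $\rho_1$.
\item[(b)] Only the total power is constrained, $\sP\ge\sv(2)\approx0.0484$, and $\sA_1\in(0,1)$ is arbitrary.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Part (b) follows from Theorem~\ref{th:gauss}(a) and Lemma~\ref{lem:snr}.

For (a), fix $\tau=\tau(\sP)>0$ and let $a=\sA_1\to0$. By the proof of Theorem~\ref{th:chord}(a) and the last claims of Lemmas~\ref{lem:zeros} and~\ref{lem:digits}, \eqref{eq:split} is a centered split of $p_\tau$ for every large $n\le1/a$. By \eqref{eq:g2}, $\beta_m$ consists of two unit atoms and a density of mass $O(m^{-2})$. Hence
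\[
\Var X_1=\frac{1+o(1)}{4n^2}\sum_{l\in I}4^{-l-1}.
\]
For $n=\lfloor1/a\rfloor$ we have $na\to1$, the sum tends to $1/3$, and $\Var X_1\sim a^2/12$. For $n=\lceil1/(2a)\rceil$ we have $\frac12\le na<\frac12+a$ and may take $0\in I$. The sum then tends to $1/4$, and $\Var X_1\sim a^2/4$.

For small $a$, the power $\sP_1=a^2/(4\rho_1)$ lies between these two variances. Time sharing between the two splits gives User~1 power exactly $\sP_1$. In both splits $S\sim p_\tau$ and $\Var X_1+\Var X_2=\sP$, so User~2 has power exactly $\sP_2$. Now apply Lemma~\ref{lem:snr}.
\end{proof}

\subsection{Peak-limited MAC with a general receiver}

Put $J=\int_0^1\varphi'/\varsigma$, and let $p_J=\varphi'/(J\varsigma)$ be the Jeffreys density of the channel \eqref{eq:channel}.

\begin{theorem}\label{th:general}
The high-SNR cooperation gain $\mathsf G(\sA_1)=\lim_{\sigma\to0}(\sC_{\rm coop}-\sC_{\rm p})$ exists, and it vanishes if and only if $p_J$ splits at $\sA_1$. In particular:
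\begin{enumerate}
\item[(a)] if $p_J$ is log-concave, or satisfies the hypothesis of Theorem~\ref{th:chord}(a), then $\mathsf G(\sA_1)=0$ for all sufficiently small $\sA_1$;
\item[(b)] if $\Delta_{p_J}$ is negative somewhere, then $\mathsf G(\sA_1)>0$ for all sufficiently small $\sA_1$;
\item[(c)] if $\log p_J$ is convex and not affine, then $\mathsf G(\sA_1)>0$ for all $\sA_1\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The right side in Lemma~\ref{lem:snr} equals $\log J-\mathsf D(P_S\|p_J)$, where $P_S$ is the law of $S$. The admissible laws of $S$ form a weakly compact set, both with and without cooperation. Hence $\sC_{\rm coop}+\sh_\sigma\to\log J$ and
\[
\mathsf G(\sA_1)=\min_{\mu_1,\mu_2}\mathsf D(\mu_1*\mu_2\,\|\,p_J),
\]
where $\mu_j$ ranges over the laws on $[0,\sA_j]$. The minimum is attained by lower semicontinuity, so it vanishes exactly when $p_J$ splits. The rest follows from Theorem~\ref{th:chord}, Proposition~\ref{prop:weak} and Corollary~\ref{cor:lc}.
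\end{proof}

We give three examples, each with a parameter $c>0$.
\begin{itemize}
\item \emph{Shot noise:} $\varphi(x)=x$ and $\varsigma(x)^2=1+cx$, as in~\cite{Moser}. Here $p_J$ is strictly log-convex, so the gain is positive for every peak ratio, however small $c$ is.
\item \emph{Saturation:} $\varphi(x)=\tanh(cx)$ and $\varsigma=1$. Here $p_J$ is log-concave, so the gain is exactly zero once one user is weak enough.
\item \emph{Error-function saturation:} $\varphi(x)=\operatorname{erf}(cx)$ and $\varsigma=1$. If $c^2\le8$, Theorem~\ref{th:gauss}(a) and tilting show that the gain is zero for every peak ratio.
\end{itemize}

\section{Conclusion and Future Works}\label{sec:concl}

The decomposition behind the result of Li, Chen and Zhou does not need independent digits. For positive $C^2$ densities and very unbalanced ranges, its existence is governed by the position of the log-density relative to its chord. For truncated Gaussians it extends to balanced ranges over an explicit parameter interval, and this gives exact high-SNR sum-capacities under peak and power constraints.

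Several questions remain open. Theorem~\ref{th:chord} does not decide all cases in which $\Delta_p\ge0$ has an interior zero or a vanishing endpoint slope, and its thresholds on $a$ are not explicit. We have not determined the sum-capacity of identical users for $\rho>\rho_c$. Nor have we excluded that the truncated Gaussian bound becomes tight again at larger $\rho$, through a different allocation of the nonreal zeros.

\appendix

\section{Proof of Lemma~\ref{lem:zeros}}\label{app:zeros}

We may assume $M>0$. We have $s\hat p(s)=1-e^{-s}+R(s)$ with $R=\widehat{p'}$. Integration by parts gives
\[
|R(s)|,\ |R'(s)|\le\frac{3M\max\{1,|e^{-s}|\}}{|s|}.
\]
On the circles $|s|=(2N+1)\pi$, $|1-e^{-s}|$ is at least an absolute positive multiple of $\max\{1,|e^{-s}|\}$. By Rouch\'e's theorem, $\hat p$ has exactly $2N$ zeros inside such a circle when $N$ is large.

Next consider the circle $|s-w_k|=C_1M/|k|$, where $C_1$ is a large absolute constant and $|k|\ge2C_1M$. On it, $|1-e^{-s}|\ge|s-w_k|/2>|R(s)|$. So it encloses exactly one zero $z_k=w_k+\epsilon_k$. Expanding at $w_k$,
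\[
0=\epsilon_k+O(|\epsilon_k|^2)+c_k+O(M|\epsilon_k|/|k|),
\]
which gives the second estimate.

By the count above, the remaining zeros are as many as the remaining indices. They are nonreal because $p>0$, so they can be labeled in conjugate pairs. If $p$ is symmetric, the zero set is invariant under $s\mapsto-\bar s$. This map preserves each small disc, so it fixes the unique zero there. \qed

\section{Proof of Lemma~\ref{lem:move}}\label{app:move}

Fix $r>\sup_k|\epsilon_k|$. We work in the convolution Banach algebra of complex measures on $[0,\infty)$ with norm $\int e^{-rx}|\mu|(dx)$. The $k$th term of $g_K$ is
\[
-\epsilon_ke^{w_kx}+O\big(|\epsilon_k|^2xe^{|\epsilon_k|x}\big).
\]
Since $\sum|\epsilon_k|^2<\infty$, the first parts sum in $L^2$ over a period and the remainders sum absolutely. So $g_K$ converges in the algebra, and $\cE_K$ is the norm limit of the measures $\cE_{K'}$ for finite $K'\uparrow K$. The product rule is that of the exponential.

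For large real $s$, Frullani's integral gives $\hat g_{\{k\}}(s)=\log\frac{s-z_k}{s-w_k}$. Hence $\cE_{\{k\}}=\delta_0-\epsilon_ke^{w_kx}\,dx$. Convolving $\mu$ with it adds the density
\[
-\epsilon_ke^{w_kx}\int_{[0,x]}e^{-w_ky}\mu(dy),
\]
which vanishes for $x>\ell$ because $\hat\mu(w_k)=0$. The new transform still vanishes at the other points $w_j$, $j\in K$. Induction and passage to the limit prove the support claim and \eqref{eq:move}.

The function $g_K$ is real because $z_{-k}=\bar z_k$. If the $z_k$ are purely imaginary, the product in \eqref{eq:move} is even in $s$, which gives the symmetry.

Finally, the transforms of $p$ and $\mathbf 1_{[0,1]}*\cE_{\Z^*}$ are entire of exponential type and have the same zeros. Their ratio is therefore the exponential of an affine function. Both are asymptotic to $1/s$ as $s\to+\infty$, so they are equal. None of this depends on how finitely many conjugate pairs of zeros are labeled. \qed

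\section{Proof of Lemma~\ref{lem:gz}}\label{app:gz}

\emph{The root $\tau_c$.} We have $F_\tau(2\pi)=\sum_md_m\tau^m/m!$, where $d_m=\int_{-1}^1(1-y^2)^m\cos(2\pi y)\,dy$. Integration by parts gives $d_0=0$, $d_1=-1/\pi^2$ and
\[
4\pi^2d_m=2m(2m-1)d_{m-1}-4m(m-1)d_{m-2},\qquad m\ge2.
\]
To four decimals, $d_1,\dots,d_7$ are
\[
-0.1013,\quad-0.0308,\quad0.0382,\quad0.0916,\quad0.1315,\quad0.1611,\quad0.1832.
\]
For $m\ge3$ we have $0<d_m<1$. Indeed, $d_m\le\int_{-1}^1(1-y^2)^3dy<1$, and $d_m$ is a positive multiple of the Bessel value $J_{m+1/2}(2\pi)$. The first positive zero of $J_\nu$ increases with $\nu$ and equals $6.98\ldots>2\pi$ for $\nu=7/2$~\cite{Watson}.

Thus $-F_\tau(2\pi)/\tau$ is concave in $\tau$, starts at $1/\pi^2$, and tends to $-\infty$. It has one positive root $\tau_c$, and $F_\tau(2\pi)$ has the sign of $\tau-\tau_c$. At $\tau=2$ the terms with $m\le7$ sum to less than $-0.0975$, and the rest to less than $0.0082$. At $\tau=2.4$ the terms with $m\le7$ sum to more than $0.02$. Hence $2<\tau_c<2.4$, and by concavity
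\begin{equation}\label{eq:L2}
\pi^2|F_\tau(2\pi)|/\tau\ge0.44\qquad(0<\tau\le2).
\end{equation}

\emph{Real zeros.} Let $0<\tau\le\tau_c$, $F=F_\tau$ and $b=2\tau\le4.8$. Integration by parts gives $bF'+\xi F=2\sin\xi$. Hence
\[
H(\xi):=\tfrac b2\,e^{\xi^2/(2b)}F(\xi)\qquad\text{satisfies}\qquad H'(\xi)=e^{\xi^2/(2b)}\sin\xi.
\]
So $H$ is strictly monotone on each $[k\pi,(k+1)\pi]$. Its increments over these intervals alternate in sign and grow strictly in size. Also $H>0$ on $[0,\pi]$ and $H(2\pi)\le0$. By induction, $H(k\pi)$ has sign $(-1)^{k+1}$ for $k\ge3$. The positive zeros of $F$ are therefore $\xi_k=k\pi+\eta_k$ with $0\le\eta_k\le\pi$, one for each $k\ge1$. If $\tau=\tau_c$, then $\xi_1=\xi_2=2\pi$ is a double zero.

\emph{Two formulas for $F(k\pi)$.} Fix $k$ and put $\lambda=k\pi/b=k/\gamma$, so that $\theta_k=\lambda\eta_k$. Let
\[
L_k=\tfrac b2\lambda^2|F(k\pi)|=\frac{k^2\pi^2}{4\tau}|F(k\pi)|,\qquad\Psi(\theta)=\int_0^\theta se^s\,ds=1+(\theta-1)e^\theta.
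\]
Integrating $H'$ from $k\pi$ to $\xi_k$ gives $L_k=\lambda^2\int_0^{\eta_k}e^{\lambda t+t^2/(2b)}\sin t\,dt$. Since $t-t^3/6\le\sin t\le t$ and $b\le4.8$, we get for $\theta>0$
\begin{align}
\theta_k\ge\theta\ &\Longrightarrow\ L_k\ge(1-0.39\,\theta^2/k^2)\,\Psi(\theta),\label{eq:up}\\
\theta_k\le\theta\ &\Longrightarrow\ L_k\le e^{\theta^2/(4k^2)}\,\Psi(\theta).\label{eq:low}
\end{align}
For $k\ge2$, integrating from $\xi_{k-1}$ to $k\pi$ gives
\begin{equation}\label{eq:back}
L_k=\lambda^2\int_0^{\pi-\eta_{k-1}}e^{-\lambda t+t^2/(2b)}\sin t\,dt\le\Big(1-\frac1{2k}\Big)^{-2}.
\end{equation}
The inequality uses $\sin t\le t$ and $t^2/(2b)\le\lambda t/(2k)$ for $t\le\pi$.

\emph{Upper bounds.} If $\theta_2\ge1.4$, then \eqref{eq:up} gives $L_2>2.1$, contradicting \eqref{eq:back}. If $k\ge3$ and $\theta_k\ge1+0.6/k$, then \eqref{eq:up} gives
\[
L_k\ge(1-0.562/k^2)(1+1.63/k)\ge1+1.34/k.
\]
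This contradicts \eqref{eq:back}, whose right side is at most $1+1.32/k$. The upper bounds follow, and they imply $\eta_k<\pi/2$ for $k\ge2$. By Appendix~\ref{app:zeros}, $F$ has exactly $2N$ zeros in $|\xi|<(N+\frac12)\pi$ for large $N$. So $\pm\xi_k$ are all of its zeros.

\emph{Lower bounds.} Let $k\ge3$. Since $\eta_{k-1}<\pi/2$ and $\lambda^3e^{-\pi\lambda/2}\le0.35$, the integral in \eqref{eq:back} gives
\[
L_k\ge\lambda^2\int_0^{\pi/2}e^{-\lambda t}\sin t\,dt=\frac{\lambda^2-\lambda^3e^{-\pi\lambda/2}}{1+\lambda^2}\ge1-\frac{1.35}{\lambda^2}\ge1-\frac{1.06}k.
\]
If $\theta_k\le1-0.6/k$, then \eqref{eq:low} gives $L_k\le e^{1/(4k^2)}(1-1.33/k)\le1-1.24/k$, a contradiction.

For $k=1$, each integral $\int_{-1}^1(1-y^2)^m\cos(\pi y)\,dy$ is nonnegative, as one sees by pairing $y$ with $1-y$ on $[0,1]$. The one with $m=1$ equals $4/\pi^2$. So $F(\pi)\ge4\tau/\pi^2$ and $L_1\ge1$, whereas $\theta_1\le0.7$ would give $L_1\le0.45$ by \eqref{eq:low}. For $k=2$ and $\tau\le2$, \eqref{eq:L2} says that $L_2\ge0.44$, whereas $\theta_2\le0.7$ would give $L_2\le0.41$. This proves (i).

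\emph{Proof of (ii).} For $\tau$ slightly above $\tau_c$ we have $H(2\pi)>0$, so $H>0$ on $[0,3\pi]$. By continuity, $H(4\pi)<0$. As before, there is one simple zero $k\pi+\eta_k$ in each interval $(k\pi,(k+1)\pi)$ with $k\ge3$. The proof of the upper bound still gives $\eta_k<\pi/2$ for $k\ge4$. The count of $2N$ zeros now leaves exactly four nonreal ones. By Hurwitz's theorem, two zeros tend to $2\pi$ and two to $-2\pi$ as $\tau\downarrow\tau_c$. They are nonreal because $H>0$ on $[0,3\pi]$. \qed

\begin{thebibliography}{99}
\bibitem{LCZ} L. Li, R.-H. Chen, and J. Zhou, ``Distribution decomposition and sum-capacity results of two-user optical intensity multiple access channels,'' arXiv:2211.06691, 2022.
\bibitem{LMW} A. Lapidoth, S. M. Moser, and M. A. Wigger, ``On the capacity of free-space optical intensity channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{MW} S. Ma and M. Wigger, ``First- and second-moment constrained Gaussian channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2021.
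\bibitem{Moser} S. M. Moser, ``Capacity results of an optical intensity channel with input-dependent Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Smith} J. G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol.~18, 1971.
\bibitem{LO} Yu. V. Linnik and I. V. Ostrovskii, \emph{Decomposition of Random Variables and Vectors}. Amer. Math. Soc., 1977.
\bibitem{Ost} I. V. Ostrovskii, ``The arithmetic of probability distributions,'' \emph{Theory Probab. Appl.}, vol.~31, 1987.
\bibitem{PRV} K. R. Parthasarathy, R. Ranga Rao, and S. R. S. Varadhan, ``On the category of indecomposable distributions on topological groups,'' \emph{Trans. Amer. Math. Soc.}, vol.~102, 1962.
\bibitem{Mar} G. Marsaglia, ``Random variables with independent binary digits,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.
\bibitem{Lewis} T. Lewis, ``The factorisation of the rectangular distribution,'' \emph{J. Appl. Probab.}, vol.~4, 1967.
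\bibitem{Chaaban} A. Chaaban, O. M. S. Al-Ebraheemy, T. Y. Al-Naffouri, and M.-S. Alouini, ``Capacity bounds for the Gaussian IM-DD optical multiple-access channel,'' \emph{IEEE Trans. Wireless Commun.}, vol.~16, 2017.
\bibitem{ZZ} J. Zhou and W. Zhang, ``Bounds on the capacity region of the optical intensity multiple access channel,'' \emph{IEEE Trans. Commun.}, vol.~67, 2019; arXiv:1811.01362.
\bibitem{MMK} B. Mamandipoor, K. Moshksar, and A. K. Khandani, ``Capacity-achieving distributions in Gaussian multiple access channel with peak power constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{Tit} E. C. Titchmarsh, ``The zeros of certain integral functions,'' \emph{Proc. London Math. Soc.}, ser.~2, vol.~25, 1926.
\bibitem{Young} R. M. Young, \emph{An Introduction to Nonharmonic Fourier Series}. Academic Press, 1980.
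\bibitem{Beh} E. Behrends, ``\"Uber das F\"alschen von W\"urfeln,'' \emph{Elem. Math.}, vol.~54, 1999.
\bibitem{CB} B. S. Clarke and A. R. Barron, ``Jeffreys' prior is asymptotically least favorable under entropy risk,'' \emph{J. Statist. Plann. Inference}, vol.~41, 1994.
\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge Univ. Press, 1944.
\end{thebibliography}

\end{document}
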